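# Adaptive hypercube estimators: Unbalanced designs, instability, and the price of a stable fit

Claude

*Autonomous unpublished manuscript*

**Abstract.** A hypercube estimator with fixed weights is a well-conditioned function of the data, and minimizing estimated risk over the weights attains the oracle risk asymptotically. In many unbalanced designs, no nonrandomized rule for choosing the weights has both properties. The setting is the Gaussian linear model with $p$ coefficients, a fixed number $s$ of projections, bounded condition number, and bounded mean square signal. Suppose that the design couples a projection of rank proportional to $p$ with one of much smaller rank. Then every adaptive rule has a mean at which, with probability at least $1/5-o(1)$, some data perturbation of norm below one moves the fit by order $\sqrt p$. Given $s$ residual degrees of freedom, the smallest regret at Lipschitz constant $L$ has exact order $\min\{1,\sqrt p/L\}$, for $L$ between 1 and a small multiple of $p$. These results cover complete multi-way layouts with many levels per factor and any fixed, bounded amount of imbalance. Averages of hypercube fits escape the bound. For a single weight and a large enough signal bound, the obstruction first appears when the condition number exceeds 4.

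*Keywords:* Linear model; Estimated risk; Lipschitz constant; Lower bound; Mean arrays; Multiple shrinkage

## 1. Introduction

Let the data follow the Gaussian linear model

$$y=X\beta+e,\qquad e\sim N(0,I_n),\tag{1.1}$$

where the $n\times p$ matrix $X$ has rank $p$. The error variance is known and serves as the unit of measurement. The task is to estimate $\eta=X\beta$.

Let $P_1,\dots,P_s$ be mutually orthogonal projections that sum to $I_p$. For $d\in[0,1]^s$, put $V=\sum_k d_kP_k$. The *hypercube estimator* of Beran (2014) is

$$\hat\eta_H(d)=XV(VX'XV+I_p-V^2)^{-1}VX'y.\tag{1.2}$$

Interior points of the cube give penalized least squares fits, and vertices give submodel fits.

Beran established two properties of (1.2). The matrix to be inverted has a condition number bounded uniformly in $d$ (his Theorem 2). Choosing $d$ to minimize estimated risk achieves, as $p\to\infty$, the risk of the best fixed $d$ (his Theorem 4). The first property concerns weights that are held fixed, and the second concerns weights that move with the data. This paper asks how far the first can be extended to the estimators of the second.

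A *tuned hypercube estimator* is a map $F(y)=\hat\eta_H(\hat d(y))$, where $\hat d:R^n\to[0,1]^s$ is any Borel function. Fix $a>0$. The *regret* and *Lipschitz constant* of an estimator $F$ are

$$\rho(F)=\sup_{|X\beta|^2\le ap}\ p^{-1}\Big[\mathrm E|F(y)-\eta|^2-\min_{d}\mathrm E|\hat\eta_H(d)-\eta|^2\Big],\qquad \mathrm{Lip}(F)=\sup_{y\ne y^*}\frac{|F(y)-F(y^*)|}{|y-y^*|}.\tag{1.3}$$

Adaptation means that $\rho(F)\to0$. The Lipschitz constant is the absolute condition number of the whole procedure, tuning included. It is at most 1 when the weights are fixed.

Throughout, $s$ and $a$ are fixed, and the condition number of $X'X$ is at most a fixed $\kappa$. The findings are these.

- *Adaptation forces instability.* Suppose that $X'X$ couples a projection of large rank to one of small rank, in the sense of (3.1). For any adaptive tuned hypercube estimator there is a mean at which, with probability at least $1/5-o(1)$, some perturbation of $y$ of norm less than 1 moves the fit by order $\sqrt p$. This is the order of the entire least squares error. The statement is about exact arithmetic, so no algebraic re-expression removes it (Section 3).

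- *The trade-off has an exact order.* Under the same condition, suppose that $n\ge p+s$ and $p$ is large. The least regret among tuned hypercube estimators with $\mathrm{Lip}(F)\le L$ is of order $\min\{1,\sqrt p/L\}$, for $L$ from 1 to a small multiple of $p$ (Section 4).

- *Any fixed imbalance suffices.* The coupling condition holds for the ANOVA projections in a complete layout if the replication numbers have a fixed positive relative spread and every factor has enough levels (Section 5).

- *Averaging avoids the obstruction.* A data-weighted average of hypercube fits has Lipschitz constant $O(1/\epsilon)$ and regret $O(\epsilon\log(e/\epsilon)+p^{-1/2})$. The factor $\sqrt p$ is thus the cost of reporting one hypercube fit (Section 4).

- *Stein shrinkage and single weights behave differently.* For balanced designs, the minimizer of estimated risk is essentially the multiple shrinkage estimator of Stein (1966), and has Lipschitz constant at most 2. For $s=1$ and $a>1$, a trade-off free of the factor $\sqrt p$ is available in all designs if and only if $\kappa\le4$ (Section 6).

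- *Relation to earlier work.* Breiman (1996) contrasted unstable subset selection with stable ridge regression. He and Efron (2014) used averaging as a remedy for instability. Tibshirani and Rosset (2019) noted that tuning by estimated risk can create discontinuities. Stephenson et al. (2021) showed that the cross-validation curve of ridge regression can have several local minima, and proved quasiconvexity for nearly flat spectra under further conditions. These results concern particular criteria, whereas the lower bound here covers every nonrandomized tuning rule. Xu et al. (2012) proved that sparsity conflicts with stability. Chakraborty et al. (2026) found minimax trade-offs for stability under changes to one observation, in mean estimation and nonparametric regression.

  Several ideas in the proofs are borrowed. Excluding stable algorithms by a path of problems with a gap among near-optimal solutions is the overlap gap method (Gamarnik, 2021). Fawzi et al. (2018) used Gaussian isoperimetry to produce small harmful perturbations. The upper bounds combine exponential weights (Leung and Barron, 2006) with a random linear perturbation (Kalai and Vempala, 2005). The main new ingredient is the construction of a gap from the algebra of (1.2), in Section 3.2.

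## 2. Canonical form, risk, and estimated risk

Let $|\cdot|$ be the Euclidean norm and $\|\cdot\|$ the induced matrix norm. Inequalities between symmetric matrices refer to the positive semidefinite order. The letter $K$ denotes a positive constant that may change between occurrences. Unless stated otherwise, it depends only on $s,\kappa,a$.

Replacing $X$ by $\lambda^{-1/2}X$ and $d_k^2$ by $\lambda d_k^2/[1+(\lambda-1)d_k^2]$ leaves (1.2) unchanged. It may therefore be assumed that $N=X'X$ satisfies

$$I_p\le N\le\kappa I_p.\tag{2.1}$$

Use the coordinates $c_k=d_k^2$ on the cube. Put $B=N-I_p$, $D(c)=V^2=\sum_kc_kP_k$, and

$$G(c)=V(I_p+VBV)^{-1}V=D(I_p+BD)^{-1},\qquad S(c)=N^{1/2}G(c)N^{1/2}.\tag{2.2}$$

As in Beran (2014), let $U=XN^{-1/2}$, $z=U'y$, and $\xi=U'\eta$. Then $\hat\eta_H=US(c)z$, and $g=z-\xi$ is standard normal in $R^p$. The loss, risk, and estimated risk are

$$\begin{aligned}
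\mathcal L(c)&=p^{-1}|S(c)z-\xi|^2,\\
R(c,\xi)&=p^{-1}\big[|\xi-S(c)\xi|^2+\mathrm{tr}\,S^2(c)\big],\\
\hat R(c,z)&=p^{-1}\big[|z-S(c)z|^2+2\,\mathrm{tr}\,S(c)-p\big].
\end{aligned}\tag{2.3}$$

Write $R^*(\xi)=\min_cR(c,\xi)$.

From (2.2), $0\le G\le D$ and $(I_p+BD)^{-1}=I_p-BG$. Consequently,

$$G=(I_p-GB)D,\qquad G(c)-G(\tilde c)=[I_p-G(c)B]\,[D(c)-D(\tilde c)]\,[I_p-BG(\tilde c)].\tag{2.4}$$

On $(0,1]^s$ one has $G=(B+D^{-1})^{-1}\le N^{-1}$. By continuity, $0\le S(c)\le I_p$ on the whole cube.

Part (ii) of the next lemma is a quantitative Gaussian version of the uniform convergence in Beran (2007, 2014).

**Lemma 1.** *Suppose that $|\xi|^2\le ap$.*

(i) *$S(c)$ and $\mathrm{tr}\,S^2(c)$ are nondecreasing in each $c_k$. The partial derivatives of $G$, $S$, and $R(\cdot,\xi)$ up to order $\max\{s,2\}$ are bounded in norm by $K$.*

(ii) *For every unit vector $x$,*

$$\mathrm E\sup_c|\mathcal L(c)-R(c,\xi)|+\mathrm E\sup_c|\hat R(c,z)-R(c,\xi)|\le Kp^{-1/2},\qquad \mathrm E\sup_c|x'S(c)g|\le K.\tag{2.5}$$

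**Proof.** By (2.4), $\partial G/\partial c_k=(I_p-GB)P_k(I_p-BG)\ge0$. Higher derivatives are fixed polynomials in $G$, $B$, and the $P_k$, so they are bounded. Monotonicity of the trace follows from

$$\mathrm{tr}(S_1^2-S_0^2)=\mathrm{tr}[(S_1-S_0)(S_1+S_0)].\tag{2.6}$$

On $[0,1]$, a smooth function satisfies $\sup|f|\le\int|f|+\int|f'|$. Applying this in each coordinate gives

$$\sup_c|f(c)|\le\sum_{A\subset\{1,\dots,s\}}\int_{[0,1]^s}|\partial_Af(c)|\,dc,\tag{2.7}$$

where $\partial_A$ differentiates once in each coordinate of $A$.

For $f=\mathcal L-R$ or $f=\hat R-R$, each $\partial_Af(c)$ has the form $p^{-1}[g'M_1\xi+g'M_2g-\mathrm{tr}\,M_2]$ with $\|M_i\|\le K$. It has mean zero and variance at most $K/p$. For $f=x'Sg$, each $\partial_Af(c)$ has mean zero and variance at most $K$. Take expectations in (2.7). □

In particular, a minimizer of $\hat R$ has regret at most $Kp^{-1/2}$. Substituting a variance estimator $\hat\sigma^2$ into $\hat R$ adds at most $2\sup_\eta\mathrm E|\hat\sigma^2-1|$ to this bound. Either version is a tuned hypercube estimator.

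## 3. Instability of tuned hypercube estimators

The following theorem is the main lower bound. The probability in (3.2) is an inner probability; the proof exhibits a Borel subset of the event.

**Theorem 1.** *For every $\theta>0$ there is a constant $b>0$, depending only on $s,\kappa,a,\theta$, with the following property. Let $P=P_k$, and let $Q$ be a sum of some of the other $P_j$. Suppose that (2.1) holds and that, for some $\delta>0$,*

$$\mathrm{rank}(P)\ge\theta p,\qquad\|PNQ\|\ge\delta,\qquad\mathrm{rank}(Q)\le b\delta^4p.\tag{3.1}$$

*Put $\gamma=b\delta^4$. For every tuned hypercube estimator $F$ there is a mean $\eta$ with $|\eta|^2\le ap$ such that, for all $0<h\le1$,*

$$\mathrm P_\eta\Big\{|F(y^*)-F(y)|\ge\gamma\sqrt p\ \text{ for some }y^*\text{ with }|y^*-y|<h\Big\}\ \ge\ \frac h5-\frac{\rho(F)+Kp^{-1/2}}{\gamma}.\tag{3.2}$$

*If $\mathrm{Lip}(F)\le L$ with $L>0$, then*

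$$\rho(F)\ge\frac\gamma5\min\Big\{1,\frac{\gamma\sqrt p}{L}\Big\}-Kp^{-1/2}.\tag{3.3}$$

The proof occupies the next two subsections.

### 3.1. Barriers and Gaussian isoperimetry

Take a unit vector $x$, a continuous path $\xi_\tau$ with $|\xi_\tau|^2\le ap$, and a continuous real function $\ell_\tau$, where $0\le\tau\le1$. Put

$$f_\tau(c)=p^{-1/2}x'S(c)\xi_\tau-\ell_\tau.$$

These objects form a *barrier of size* $\gamma$ if, whenever $R(c,\xi_\tau)\le R^*(\xi_\tau)+\gamma$,

$$|f_\tau(c)|\ge\gamma,\qquad f_\tau(c)>0\ \text{ if }\tau=0,\qquad f_\tau(c)<0\ \text{ if }\tau=1.\tag{3.4}$$

Thus good fits begin on one side of a moving hyperplane, end on the other side, and never come near it.

**Lemma 2.** *If a barrier of size $\gamma$ exists, then conclusions (3.2) and (3.3) hold with that $\gamma$.*

**Proof.** Write $F(y)=US(\hat c)z$, and let $\mathrm P_\tau$ be the law of $y$ when $\eta=U\xi_\tau$. Define

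$$Z(y)=p^{-1/2}x'U'F(y),\qquad A^+_\tau=\{Z\ge\ell_\tau+\gamma/2\},\qquad A^-_\tau=\{Z\le\ell_\tau-\gamma/2\}.$$

Under $\mathrm P_\tau$,

$$Z-\ell_\tau=f_\tau(\hat c)+p^{-1/2}x'S(\hat c)g.$$

By (2.5), the nonnegative variable $R(\hat c,\xi_\tau)-R^*(\xi_\tau)$ has mean at most $\rho(F)+Kp^{-1/2}$. Apply Markov's inequality to it and to $\sup_c|x'S(c)g|$. Outside an event of probability at most

$$\alpha=[\rho(F)+Kp^{-1/2}]/\gamma,$$

condition (3.4) holds at $\hat c$ and $|Z-\ell_\tau-f_\tau(\hat c)|\le\gamma/2$. Hence

$$\mathrm P_\tau(A_\tau^+\cup A_\tau^-)\ge1-\alpha,\qquad\mathrm P_0(A_0^+)\ge1-\alpha,\qquad\mathrm P_1(A_1^-)\ge1-\alpha.\tag{3.5}$$

If $\alpha>1/4$, then (3.2) is trivial. Otherwise, let $\phi(\tau)$ be the $\mathrm P_\tau$-expectation of $2(Z-\ell_\tau)/\gamma$ clipped to $[-1,1]$. This function is continuous, because $\ell_\tau$ is continuous and $\mathrm P_\tau$ is continuous in total variation. By (3.5), $\phi(0)>0>\phi(1)$.

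Fix a zero $\tau$ of $\phi$, and drop it from the notation. Then

$$|\mathrm P(A^+)-\mathrm P(A^-)|\le1-\mathrm P(A^+)-\mathrm P(A^-)\le\alpha,$$

and so $1/4\le\mathrm P(A^-)\le1/2$.

Let $\Phi$ be the standard normal distribution function. The Gaussian isoperimetric inequality (Borell, 1975) states that, under $N(\eta,I_n)$, the open $h$-neighborhood of a Borel set $A$ has probability at least $\Phi(\Phi^{-1}(\mathrm P(A))+h)$. Here $\Phi^{-1}(\mathrm P(A^-))\in[-1,0]$, and $\Phi'>1/5$ on $[-1,1]$. The $h$-neighborhood of $A^-$ therefore has probability at least $\mathrm P(A^-)+h/5$. By (3.5), its intersection with $A^+$ has probability at least $h/5-\alpha$.

Each $y$ in this intersection is at distance less than $h$ from some $y^*\in A^-$, and

$$|F(y)-F(y^*)|\ge\sqrt p\,|Z(y)-Z(y^*)|\ge\gamma\sqrt p.$$

This proves (3.2). If $\mathrm{Lip}(F)\le L$, the event in (3.2) is empty for $h=\min\{1,\gamma\sqrt p/L\}$, which gives (3.3). □

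### 3.2. Coupled projections create a barrier

For each $\tau$, a mean will be constructed whose expected fit is the same at every point of the slice $\{c:c_k=\tau\}$. The weights on $Q$ can then be changed within the slice at almost no cost in risk. Changing them does alter the slope of the risk across the slice. The slopes cannot all vanish, so the slice contains no near-optimal point.

**Proof of Theorem 1.** Note that $\delta\le\kappa$. Choose a unit vector $u$ in the range of $Q$ with $|PNu|\ge\delta$. Put $a_0=a/\kappa$, and let $v$ be the positive multiple of $PNu$ with $|v|^2=a_0p$. Define

$$\beta_\tau=\tau v+(1-\tau)N^{-1}v,\qquad\xi_\tau=N^{1/2}\beta_\tau=N^{-1/2}(I_p+\tau B)v.\tag{3.6}$$

Then $|\xi_\tau|^2\le\kappa|v|^2=ap$.

*Step 1: The risk along the path.* Put $w(c)=[I_p-G(c)B]v$ and $\psi(c)=p^{-1}v'w(c)$. Since $Dv=c_kv$, (2.4) gives $Gv=c_kw$. Also $GBv=v-w$. Therefore

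$$S(c)\xi_\tau=N^{1/2}\big[\tau v+(c_k-\tau)w(c)\big].\tag{3.7}$$

Subtracting this from $\xi_\tau$ leaves $(1-\tau)N^{-1/2}v-(c_k-\tau)N^{1/2}w$. Thus

$$R(c,\xi_\tau)=(1-\tau)^2\frac{v'N^{-1}v}{p}-2(1-\tau)(c_k-\tau)\psi(c)+(c_k-\tau)^2\frac{w'Nw}{p}+\frac{\mathrm{tr}\,S^2(c)}{p}.\tag{3.8}$$

Observe that $c_k\psi(c)=p^{-1}v'Gv$. On $(0,1]^s$, the Cauchy–Schwarz inequality gives

$$|v|^4\le(v'Gv)\,v'(B+D^{-1})v\le(v'Gv)\,\kappa|v|^2/c_k.$$

Together with $G\le D$ and continuity, this shows that

$$a_0/\kappa\le\psi(c)\le a_0\quad\text{on }[0,1]^s.\tag{3.9}$$

*Step 2: Two edges of the cube.* Let $c^0(t)$ have $k$th coordinate $t$ and all other coordinates 0. Obtain $c^1(t)$ from it by raising the coordinates that belong to $Q$ to 1. Write $\psi_i(t)=\psi(c^i(t))$.

By (2.2), $v'G(c)v$ is the maximum of $2v'\beta-\beta'(B+D^+)\beta$ over $\beta$ in the range of $D$, where $D^+$ is the pseudoinverse. At $c^0(t)$ with $t>0$, the maximizer is

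$$\beta^0=t(I_p+tPBP)^{-1}v.$$

At $c^1(t)$, the vectors $\beta^0+\lambda u$ are also allowed. They change the objective by $-2\lambda u'N\beta^0-\lambda^2u'Nu$, so the maximum rises by at least $(u'N\beta^0)^2/\kappa$. Since $\beta^0$ lies in the range of $P$ and $v$ is parallel to $PNu$,

$$u'N\beta^0=|PNu|\,\frac{t\,v'(I_p+tPBP)^{-1}v}{|v|}\ge\frac{\delta t|v|}{\kappa}.$$

Dividing the rise by $tp$ yields

$$\psi_1(t)-\psi_0(t)\ge t\,a_0\delta^2/\kappa^3.\tag{3.10}$$

Next let $M(t)=p^{-1}\mathrm{tr}\,S^2(c^0(t))$. Let $\lambda_i\in[1,\kappa]$ be the eigenvalues of $PNP$ on the range of $P$. The eigenvalues of $S(c^0(t))$ are the numbers $t\lambda_i/[1+t(\lambda_i-1)]$, together with zeros. Hence

$$M'(t)=\frac2p\sum_i\frac{t\lambda_i^2}{[1+t(\lambda_i-1)]^3},\qquad\frac{2\theta t}{\kappa}\le M'(t)\le2\kappa^2t.\tag{3.11}$$

Let $q=\mathrm{rank}(Q)$. The matrix $S(c^1(t))-S(c^0(t))$ lies between 0 and $I_p$, and has rank at most $q$ by (2.4). By (2.6),

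$$p^{-1}\mathrm{tr}\,S^2(c^1(t))\le M(t)+2q/p.\tag{3.12}$$

*Step 3: The slice $c_k=\tau$ is suboptimal.* Put $R^0_\tau=R(c^0(\tau),\xi_\tau)$. By (3.8) and the monotonicity in Lemma 1,

$$R(c,\xi_\tau)\ge R^0_\tau\quad\text{whenever }c_k=\tau.\tag{3.13}$$

Define the slopes $\Delta_i=M'(\tau)-2(1-\tau)\psi_i(\tau)$ for $i=0,1$. By (3.8), (3.12), and the derivative bounds in Lemma 1, there is a constant $K_1$ such that

$$R(c^i(\tau+t),\xi_\tau)\le R^0_\tau+t\Delta_i+K_1t^2+2q/p\qquad\text{if }0\le\tau+t\le1.\tag{3.14}$$

Let $\tau_0=\min\{1/2,\ a_0/(4\kappa^3),\ \theta/(4\kappa a_0)\}$. There are three cases.

- If $\tau\le\tau_0$, then (3.9) and (3.11) give $\Delta_0\le-a_0/(2\kappa)$.
- If $\tau\ge1-\tau_0$, they give $\Delta_0\ge\theta/(2\kappa)$.
- Otherwise, (3.10) gives $\Delta_0-\Delta_1\ge\tau_0a_0\delta^2/\kappa^3$. One of the two slopes is then at least half this large in absolute value.

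Since $\delta\le\kappa$, there is an $\omega>0$, depending only on $\kappa,a,\theta$, such that in every case some slope has $|\Delta_i|\ge\omega\delta^2$. In every case, a step of length up to $\tau_0$ in its descent direction stays in $[0,1]$.

Enlarge $K_1$ so that $\omega\kappa^2/(2K_1)\le\tau_0$, and put $b_0=\omega^2/(16K_1)$. Take a descent step of length $\omega\delta^2/(2K_1)$ in (3.14). If $q\le b_0\delta^4p$, the result is

$$R^*(\xi_\tau)\le R^0_\tau-4b_0\delta^4+2q/p\le R^0_\tau-2b_0\delta^4.\tag{3.15}$$

*Step 4: The barrier.* Let $K_2$ bound $|\partial R/\partial c_k|$. By (3.13) and (3.15),

$$R(c,\xi_\tau)\le R^*(\xi_\tau)+b_0\delta^4\quad\text{implies}\quad|c_k-\tau|\ge b_0\delta^4/K_2.$$

Take $x=N^{-1/2}v/|N^{-1/2}v|$ and $\ell_\tau=\tau p^{-1/2}x'N^{1/2}v$. By (3.7),

$$f_\tau(c)=(c_k-\tau)\,\frac{\sqrt p\,\psi(c)}{|N^{-1/2}v|}.$$

The last fraction is at least $\sqrt{a_0}/\kappa$, by (3.9). Moreover, $c_k-\tau$ is nonnegative at $\tau=0$ and nonpositive at $\tau=1$. Thus (3.4) holds with $\gamma=b\delta^4$, where $b=b_0\min\{1,\sqrt{a_0}/(\kappa K_2)\}$. Lemma 2 completes the proof. □

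**Remarks.** A lower bound for Gaussian errors of known variance also binds procedures designed for unknown variance or for Beran's wider class of error distributions.

The perturbation in (3.2) is chosen in the worst direction. The bound is informative only when $h$ exceeds a multiple of $\rho(F)+p^{-1/2}$, so it does not describe typical rounding errors at machine precision.

## 4. Tuning rules that attain the lower bound

This section smooths the minimizer of estimated risk. One choice of smoothing parameters matches (3.3). Another gives a stable average of fits.

### 4.1. Exponential weights on the cube

Put $r_p=(2+\sqrt a)\sqrt p$, $\lambda(z)=\min\{1,r_p/|z|\}$, and $\bar z=\lambda(z)z$. Let $\Omega=\{|z|\le r_p\}$. If $|\xi|^2\le ap$, Chebyshev's inequality gives $\mathrm P(\Omega^c)\le\mathrm P(|g|^2>4p)\le1/p$.

When $n\ge p+s$, let $\zeta\in R^s$ list the coordinates of $y$ along $s$ orthonormal vectors perpendicular to the range of $X$. Then $\zeta$ is standard normal and independent of $z$. For $0<T\le1$ and $\mu\ge0$, define a probability density on the cube by

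$$\pi(c)\propto\exp\{-\Psi(c)/T\},\qquad\Psi(c)=\hat R(c,\bar z)+\mu\zeta'c.\tag{4.1}$$

No residual coordinates are needed if $\mu=0$.

Let $\bar c=\int c\,d\pi$ and $\bar S=\int S(c)\,d\pi$. With $\mathbf 1=(1,\dots,1)$, define

$$F_{T,\mu}(y)=US\big(\lambda\bar c+(1-\lambda)\mathbf 1\big)z,\qquad\bar F_{T,\mu}(y)=U\big[\lambda\bar S+(1-\lambda)I_p\big]z.\tag{4.2}$$

The first is a tuned hypercube estimator. The second is a convex combination of hypercube fits, because $S(\mathbf 1)=I_p$.

**Lemma 3.** *Both estimators in (4.2) have Lipschitz constant at most $K(1+\mu\sqrt p)/T$. For $|\xi|^2\le ap$, there is a random variable $\Lambda>0$ with*

$$\mathrm E\Lambda\le K\big[T\log(e/T)+\mu+p^{-1/2}\big]$$

*such that, on $\Omega$,*

$$\pi\{c:R(c,\xi)>R^*(\xi)+\Lambda\}\le T,\qquad\int R(c,\xi)\,d\pi\le R^*(\xi)+\Lambda+KT.\tag{4.3}$$

**Proof.** The estimators are locally Lipschitz, so it suffices to bound their derivatives almost everywhere along line segments. Let a dot denote differentiation as $y$ moves at unit speed.

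The map $z\mapsto\bar z$ is the projection onto a ball, so $|\dot\Psi(c)|\le K(p^{-1/2}+\mu)$. For any bounded vector or matrix function $f(c)$, the derivative of $\int f\,d\pi$ is

$$-T^{-1}\int\Big(f-\int f\,d\pi\Big)\dot\Psi\,d\pi.$$

The derivatives of $\bar c$ and $\bar S$ therefore have norm at most $K(p^{-1/2}+\mu)/T$. In addition, $\lambda|z|\le r_p$ and $|\dot\lambda||z|\le1$. The chain rule and Lemma 1(i) give the Lipschitz bound.

On $\Omega$,

$$\sup_c|\Psi(c)-R(c,\xi)|\le\Lambda_0:=\sup_c|\hat R(c,z)-R(c,\xi)|+\mu\sum_k|\zeta_k|.$$

On a subcube of side $T$ containing a minimizer, $R\le R^*+K_3T$ for a constant $K_3$. The normalizing integral in (4.1) is thus at least $T^s\exp\{-(R^*+K_3T+\Lambda_0)/T\}$. Hence, for $t\ge0$,

$$\pi\{R>R^*+2\Lambda_0+K_3T+t\}\le T^{-s}e^{-t/T}.$$

Take $\Lambda=2\Lambda_0+K_3T+(s+1)T\log(1/T)$. This gives the first part of (4.3), and the second follows because $0\le R\le a+1$. The bound on $\mathrm E\Lambda$ follows from (2.5). □

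### 4.2. The exact order of the trade-off

The mean $\bar c$ can be a poor weight vector when $\pi$ has separated modes. The term $\mu\zeta'c$ makes this event rare.

**Theorem 2.** *Suppose that (2.1) holds and $n\ge p+s$.*

(i) *For $p^{-1/2}\le\epsilon\le1$, the tuned hypercube estimator $F=F_{\epsilon^2,\epsilon}$ satisfies $\rho(F)\le K\epsilon$ and $\mathrm{Lip}(F)\le K\sqrt p/\epsilon$.*

(ii) *Suppose also that (3.1) holds. Let $\rho^*(L)$ be the infimum of $\rho(F)$ over tuned hypercube estimators with $\mathrm{Lip}(F)\le L$. There is a constant $K_*$, depending only on $s,\kappa,a,\theta,\delta$, such that, for $p\ge K_*$ and $1\le L\le p/K_*$,*

$$K_*^{-1}\min\{1,\sqrt p/L\}\le\rho^*(L)\le K_*\min\{1,\sqrt p/L\}.\tag{4.4}$$

**Proof.** The Lipschitz bound in (i) follows from Lemma 3, since $\epsilon\sqrt p\ge1$. By (2.5) and the bound on $\mathrm P(\Omega^c)$, for any $T$ and $\mu$,

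$$\rho(F_{T,\mu})\le\sup_{|\xi|^2\le ap}\mathrm E\big[\{R(\bar c,\xi)-R^*(\xi)\}1_\Omega\big]+Kp^{-1/2}.\tag{4.5}$$

Taylor expansion about $\bar c$ gives

$$R(\bar c,\xi)\le\int R(c,\xi)\,d\pi+K\sum_k\mathrm{Var}_\pi(c_k).\tag{4.6}$$

For $T=\epsilon^2$ and $\mu=\epsilon$, differentiation of (4.1) shows that $\partial\bar c_k/\partial\zeta_k=-\mathrm{Var}_\pi(c_k)/\epsilon$. Gaussian integration by parts in $\zeta_k$ yields

$$\mathrm E\,\mathrm{Var}_\pi(c_k)=-\epsilon\,\mathrm E(\zeta_k\bar c_k)\le\epsilon.$$

Combining this with (4.3), (4.5), and (4.6) proves (i).

The lower bound in (4.4) is (3.3), whose last term is absorbed in the stated range once $K_*$ is large. For the upper bound, let $K\ge1$ be the constant in (i). If $L\ge K\sqrt p$, take $\epsilon=K\sqrt p/L$. Otherwise use least squares, which has Lipschitz constant 1 and regret at most 1. □

**Remarks.** If $\zeta$ is generated independently of the data and then held fixed, the same proof gives Lipschitz constant $K/\epsilon^2$ for each $\zeta$. The regret, with risk averaged over $\zeta$, is still at most $K\epsilon$. The restriction of Theorem 1 to nonrandomized rules is therefore necessary.

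### 4.3. Averages of hypercube fits

Averaging the fits, instead of the weights, removes the need to keep $\pi$ concentrated.

**Theorem 3.** *Under (2.1), for $0<\epsilon\le1$, the estimator $F=\bar F_{\epsilon,0}$ satisfies*

$$\mathrm{Lip}(F)\le K/\epsilon,\qquad\rho(F)\le K\big[\epsilon\log(e/\epsilon)+p^{-1/2}\big].\tag{4.7}$$

**Proof.** The first bound is in Lemma 3. On $\Omega$, convexity bounds the loss by $\int\mathcal L(c)\,d\pi$, which is controlled by (2.5) and (4.3). Off $\Omega$, the loss is at most $2(|z|^2+|\xi|^2)/p$. Its contribution to the risk is at most $Kp^{-1/2}$, by the Cauchy–Schwarz inequality. □

For example, take $\epsilon=p^{-1/4}$. The average then adapts with Lipschitz constant $O(p^{1/4})$. Under (3.1), with $\theta$ and $\delta$ fixed, every tuned hypercube estimator with such a Lipschitz constant has regret bounded away from zero for large $p$.

## 5. Application to multi-way layouts

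Take a complete layout with $r$ factors, having $p_1,\dots,p_r\ge2$ levels and $p=\prod_ip_i$ cells. The model is $y=Cm+e$, where $m$ lists the cell means and $C$ is the data-incidence matrix. Let $\nu\in R^p$ list the replication numbers divided by the smallest of them. After the rescaling in Section 2, $N=\mathrm{diag}(\nu)$.

Let $J_i$ average over the levels of factor $i$, and put $H_i=I_p-J_i$. The $s=2^r$ ANOVA projections are the products that contain one of $J_i,H_i$ for each $i$.

**Theorem 4.** *Fix $r,\kappa,a$, and $\upsilon>0$. Suppose that the entries of $\nu$ are at most $\kappa$ and that their variance over the $p$ cells is at least $\upsilon$. There are positive constants $p_0,K_*,\gamma$, depending only on $r,\kappa,a,\upsilon$, such that the following hold for the ANOVA projections whenever $\min_ip_i\ge p_0$.*

(i) *The bounds (4.4) hold for $1\le L\le p/K_*$.*

(ii) *Let $F$ be a tuned hypercube estimator that minimizes $\hat R$ over the cube. At some mean with $|\eta|^2\le ap$, with probability at least $1/6$, there is a perturbation of $y$ of norm less than 1 that changes $F(y)$ by at least $\gamma\sqrt p$.*

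**Proof.** Let $P=\prod_iH_i$, the projection onto the highest-order interactions. Its rank is $\prod_i(p_i-1)\ge2^{-r}p$.

Since $\sum_iH_i\ge I_p-\prod_iJ_i$, some factor $i$ has $|H_i\nu|^2\ge\upsilon p/r$. Take $Q=J_i$. This is a sum of ANOVA projections other than $P$, and its rank is $q=p/p_i$.

The entry of $Q$ for a pair of cells is $1/p_i$ if the cells agree in all factors other than $i$, and is zero otherwise. For such a pair, the entry of $P$ is that of $H_i$ multiplied by $\prod_{j\ne i}(1-1/p_j)$. The sum of the squared singular values of $PNQ$ is therefore

$$\mathrm{tr}(QNPN)=\frac{|H_i\nu|^2}{p_i}\prod_{j\ne i}\Big(1-\frac1{p_j}\Big)\ge q\,\delta^2,\qquad\delta^2=\frac{\upsilon}{r2^r}.\tag{5.1}$$

Hence $\|PNQ\|\ge\delta$, and (3.1) holds as soon as $p_i\ge1/(b\delta^4)$.

At least $\upsilon p/\kappa^2$ entries of $\nu$ exceed 1. Thus $n-p\ge s$ when $p$ is large, and (i) follows from Theorem 2. For (ii), put $h=1$ and $\rho(F)\le Kp^{-1/2}$ in (3.2). □

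**Example 1.** In a one-way layout, let half of the groups have 10 observations and half have 11. There are two weights, one for the overall mean and one for the contrasts. Here $\kappa=1.1$, $Q$ has rank one, and $\|PNQ\|=0.05$.

Up to a common scale, the path (3.6) assigns mean $-1$ to the smaller groups and mean $\tau+(1-\tau)/1.1$ to the larger groups. When the contrast coordinate of $c$ equals $\tau$, the expected fitted means are $-\tau$ and $\tau$, whatever the weight on the overall mean. For large $p$, this fit is suboptimal by a fixed margin at every $\tau$. Good fits must jump across it somewhere along the path.

With 10 observations in every group, the minimizer of estimated risk has Lipschitz constant at most 2 (Section 6). With the extra observations, (3.3) shows that its Lipschitz constant is at least of order $p$.

**Remarks.** The constant $\gamma$ in the proof is proportional to $\delta^4$. For imbalance as mild as in Example 1, the bounds become informative only for very large $p$. They say nothing about a small layout such as the $4\times4$ example in Beran (2014).

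For $r\ge2$, the lower bound persists if both the rule and the oracle leave the overall mean unpenalized. The fit is then the sample mean of $y$ plus an orthogonal tuned hypercube estimator for the centered design, which has dimension $p-1$. The new Gram matrix is a Schur complement of $N$, so it satisfies (2.1). The reduction changes $PNQ$ by a matrix of rank at most one. By (5.1), the square of the second singular value of $PNQ$ is at least $\delta^2-\kappa^2/q$, and $q\ge\min_jp_j$. Theorem 1 therefore applies to the reduced model, with $\delta/2$ in place of $\delta$, once all factors have enough levels.

## 6. Stable adaptation and Stein multiple shrinkage

When $N=I_p$, Beran (2014, Eq. (6.16)) shows that minimizing estimated risk gives

$$F(y)=U\sum_{k=1}^s\Big[1-\frac{\mathrm{rank}(P_k)}{|P_kz|^2}\Big]_+P_kz.\tag{6.1}$$

The map $x\mapsto[1-m/|x|^2]_+x$ is continuous. Where it is nonzero, its derivative has eigenvalues among $1\pm m/|x|^2\in[0,2]$. Thus $\mathrm{Lip}(F)\le2$. The unnormalized risk of each summand exceeds that of the best fixed multiple of $P_kz$ by at most 4 (Tibshirani and Rosset, 2019, Section 3.1). Hence $\rho(F)\le4s/p$.

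Stein multiple shrinkage is therefore both stable and adaptive. The last theorem identifies unbalanced cases in which tuning still avoids the factor $\sqrt p$. It also shows that the rank restriction on $Q$ in (3.1) cannot be dropped.

**Theorem 5.** *Suppose that (2.1) holds.*

(i) *There is a constant $K_0$, depending only on $s$ and $a$, with the following property. If every $P_k$ has rank at least $\theta p$ and $\kappa\le1+\theta/K_0$, then the tuned hypercube estimator $F_{\epsilon,0}$ satisfies (4.7) for $0<\epsilon\le1$.*

(ii) *The same conclusion holds if $s=1$ and $\kappa\le4$.*

(iii) *Let $s=1$, $\kappa>4$, $a>1$, and $N=\mathrm{diag}(1,\kappa,\dots,\kappa)$. For all sufficiently large $p$, conclusions (3.2) and (3.3) hold with a constant $\gamma>0$ depending only on $\kappa$ and $a$.*

**Proof.** Suppose first that $R(\cdot,\xi)$ has convex sublevel sets whenever $|\xi|^2\le ap$. On $\Omega$, the set $\{R\le R^*+\Lambda\}$ has positive $\pi$-probability, at least $1-\epsilon$ by (4.3). The conditional mean of $c$ on this set belongs to the set and lies within $\epsilon\sqrt s$ of $\bar c$. Thus $R(\bar c,\xi)\le R^*+\Lambda+K\epsilon$. Lemma 3 and (4.5) then give (4.7). For (i) and (ii), it remains to check that the sublevel sets are convex.

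(i) Take $K_0\ge1$, so that $\kappa\le2$. By (2.2) and (2.4), $S-D$ and its derivatives up to order two have norm at most $K(\kappa-1)$, with $K$ independent of $\kappa$. If $S$ is replaced by $D$, the risk becomes

$$p^{-1}\sum_k\big[(1-c_k)^2|P_k\xi|^2+c_k^2\,\mathrm{rank}(P_k)\big],$$

whose Hessian is at least $2\theta I_s$. The Hessian of $R$ differs from this one by at most $K(\kappa-1)$ in norm. So $R$ is convex if $K_0$ is large enough.

(ii) Diagonalize $N$, with eigenvalues $\lambda_i$, and put $t=c/(1-c)$. The eigenvalues of $S$ are $s_i=t\lambda_i/(1+t\lambda_i)$, and $ds_i/d\log t=s_i(1-s_i)$. Hence

$$\frac p2\,\frac{dR}{d\log t}=A_1-A_2,\qquad A_1=\sum_is_i^2(1-s_i),\qquad A_2=\sum_i\xi_i^2s_i(1-s_i)^2.$$

If $\xi=0$, then $R$ is increasing. Otherwise, $d\log A_1/d\log t$ is a weighted average of the numbers $2-3s_i$, and $d\log A_2/d\log t$ is a weighted average of the numbers $1-3s_i$. Moreover,

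$$\max_is_i-\min_is_i\le\frac{\kappa t}{1+\kappa t}-\frac{t}{1+t}\le\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\le\frac13.$$

So $A_1/A_2$ is nondecreasing. The derivative of $R$ changes sign at most once, from negative to positive, and the sublevel sets are intervals.

(iii) Let $x$ be the first coordinate vector, and take $\xi=\sqrt{\alpha p}\,x$ with $1/2\le\alpha\le a$. Uniformly in $c$, the risk is within $1/p$ of

$$R_\alpha(c)=\alpha(1-c)^2+m(c)^2,\qquad m(c)=\frac{\kappa c}{1+(\kappa-1)c}.$$

At $c_0=1/(1+\sqrt\kappa)$, direct calculation gives

$$R_\alpha'(c_0)=2(1-\alpha)(1-c_0),\qquad R_1''(c_0)=4(2-\sqrt\kappa)<0.\tag{6.2}$$

Thus $c_0$ does not minimize $R_\alpha$ for any $\alpha$.

The map $c\mapsto c^*=1-m(c)$ is a decreasing involution of $[0,1]$ that fixes $c_0$, and

$$R_\alpha(c)-R_\alpha(c^*)=(\alpha-1)\big[(1-c)^2-m(c)^2\big].$$

The bracket has the sign of $c_0-c$. All minimizers therefore lie to the right of $c_0$ when $\alpha=a$, and to the left when $\alpha=1/2$.

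By compactness, there is a $\gamma_0>0$ such that every $c$ with $R_\alpha(c)\le\min R_\alpha+2\gamma_0$ has $|c-c_0|\ge2\gamma_0$, uniformly in $\alpha\in[1/2,a]$, and lies on the side just described at the two endpoints.

Let $\alpha$ decrease linearly from $a$ to $1/2$ as $\tau$ goes from 0 to 1, and put $\ell_\tau=\sqrt\alpha\,c_0$. Then $f_\tau(c)=\sqrt\alpha\,(c-c_0)$. For $p\ge2/\gamma_0$, this is a barrier of size $\gamma_0$, and Lemma 2 applies. □

**Remarks.** With one weight, the trade-off (4.7) is attainable by tuning up to condition number 4. With the two ANOVA weights of a one-way layout, Theorem 4 shows that it can fail at condition numbers arbitrarily close to 1. In the layouts of that theorem, hypercube estimators retain the adaptivity of Stein multiple shrinkage, but no nonrandomized adaptive choice of their weights retains its stability.
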